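# Polyhedral Gauß–Seidel Converges Linearly, Uniformly in the Convex Ridge Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cyclic polyhedral Gauß–Seidel method for functionals $J_0(x)+\sum_k\Phi_k(\langle b_k,x\rangle)$ with a unique minimizer. The $b_k$ span $\mathbb R^n$, the $\Phi_k$ are arbitrary lower semi-continuous convex functions, and $J_0$ is either affine or smooth and strongly convex. If the search directions include the edge directions of the hyperplane arrangement given by the $b_k$, the relative error after $\nu$ sweeps is at most $C\rho^\nu$, where neither $C$ nor $\rho<1$ depends on the $\Phi_k$. The condition on the directions is necessary, and the corresponding statement for the energy gap is false. The general proof uses compactness and gives no values for the constants. For separable energies on one Gibbs simplex with $p$ phases, we show that $O(p^3)$ exact sweeps halve the $\ell^1$-error.

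## 1 A Uniform Rate for Polyhedral Gauß–Seidel

Fix vectors $b_1,\dots,b_K$ that span $\mathbb R^n$ and a number $\kappa\ge1$. We want to minimize functionals

$$J(x)=J_0(x)+\sum_{k=1}^K\Phi_k(\langle b_k,x\rangle). \tag{1}$$

We call $J$ *admissible* if it has the following properties.

(H1) Each $\Phi_k:\mathbb R\to\mathbb R\cup\{\infty\}$ is proper, convex, and lower semi-continuous.

(H2) $J_0:\mathbb R^n\to\mathbb R$ is differentiable, and there is a $\mu\ge0$ such that for all $x,z$
$$\langle\nabla J_0(x)-\nabla J_0(z),x-z\rangle\ge\mu\|x-z\|^2,\qquad \|\nabla J_0(x)-\nabla J_0(z)\|\le\kappa\mu\|x-z\|.$$

(H3) $\operatorname{dom}J\neq\emptyset$, and $J$ has exactly one minimizer $x^*$.

For $\mu=0$, condition (H2) says that $J_0$ is affine. For $\mu>0$ it bounds the condition number of $J_0$ by $\kappa$. Problems posed on an affine subspace are included by choosing coordinates there.

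**Example 1.** *The functionals $\sum_k w_k|\langle b_k,x\rangle-c_k|^{q_k}$ are admissible for all weights $w_k>0$ and exponents $q_k>1$. So is every uniquely solvable linear program with constraint normals $b_k$. An admissible functional therefore need not be smooth, strictly convex, or of quadratic growth.*

Let $\mathcal E=\{v_1,\dots,v_m\}$ be a set of unit vectors and $\mathcal E^\pm=\mathcal E\cup-\mathcal E$. An admissible $J$ is coercive, because it is convex and lower semi-continuous with a nonempty bounded set of minimizers. For $x\in\operatorname{dom}J$ we can thus define $\alpha(x,v)$ as the minimizer of $t\mapsto J(x+tv)$ of least modulus.

Fix $\epsilon\in(0,1]$. One sweep of the method PGS($\epsilon$) of Gräser and Sander [4] reads:

1. start from $x=x^\nu$;
2. for each $v\in\mathcal E$ in turn, replace $x$ by a point of $x+[\epsilon,1]\,\alpha(x,v)v$;
3. call the result $x^{\nu+1}$.

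The order in Step 2 may change from sweep to sweep.

A vector $v\ne0$ is an *edge direction* if it is orthogonal to $n-1$ linearly independent vectors among the $b_k$. These are the directions of the edges in arrangements of hyperplanes $\langle b_k,x\rangle=\text{const}$. The natural requirement on the search directions is:

(H4) Every edge direction is parallel to an element of $\mathcal E$.

All three applications in [4] have the form (1), and their search directions can be chosen without looking at the $\Phi_k$. We ask whether the *speed* of the method can also be bounded without looking at the $\Phi_k$. Our main result says that it can.

**Theorem 1.** *Assume (H4). Then there are $C<\infty$ and $\rho<1$, depending only on $b_1,\dots,b_K$, $\mathcal E$, $\kappa$, and $\epsilon$, such that the iterates of PGS($\epsilon$) satisfy*

$$\|x^\nu-x^*\|\le C\rho^\nu\|x^0-x^*\|\qquad\forall\nu\ge0 \tag{2}$$

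*for every admissible $J$ and every $x^0\in\operatorname{dom}J$. If (H4) fails, no such constants exist, even for quadratic $J$.*

If $J_0$ is affine, no property of the energy enters the constants. For the vector-valued Allen–Cahn equation, (2) is uniform in the temperature, down to and including the obstacle limit. The constants are not explicit, and they may depend on the dimension. Theorem 2 gives explicit ones for a single simplex.

Convergence without a rate was shown by Kornhuber and Krause [9] for simplices and by Gräser and Sander [4, 6] for polyhedral partitions. Temperature-independent rates were observed numerically for a related multigrid method in [5].

For coordinate directions, linear rates go back to Luo and Tseng [11]. Park [14] has recently determined the sharp energy contraction factor of successive subspace correction for quadratic $J_0$. If $J_0$ is positive definite and the nonsmooth term decouples along disjoint blocks, the factor of the linear block Gauß–Seidel method is an upper bound. Park also shows that this comparison can fail for overlapping subspaces.

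For coupling constraints, the linear rates known to us use other selection rules or depend on the objective. Necoara and Patrascu [13] choose directions at random. Cristofari [1] and Lee and Yun [10] treat smooth objectives with one linear equation by almost cyclic sweeps around a coordinate that stays inside its bounds. Mazumder and Wang [12] cycle through the vertices of a polytope, again for smooth objectives. For affine $J_0$, choosing the *best* edge direction in each step contracts the energy gap independently of the $\Phi_k$. This idea goes back to Weintraub [17]; see also [7].

An estimate of the energy gap cannot give Theorem 1. We show that no fixed number of cyclic sweeps contracts that gap uniformly, even when only a linear term in $J$ varies. We therefore pass to limits of trajectories and let the energies degenerate arbitrarily. Each finite part of a limit trajectory is then supplied with a new energy. Replacing an objective by another one with the same descent behavior is an idea we take from Frank and Tardos [2], although the construction is different.

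Section 2 recalls two facts about ridge sums. Section 3 proves (2). Section 4 proves the necessity of (H4) and gives the counterexample for the energy. Section 5 contains the explicit bound and the applications.

## 2 Ridge Sums and Their Edge Directions

A vector $v\neq0$ is an edge direction exactly if $(\langle b_k,v\rangle)_k$ has minimal support. Edge directions thus correspond to Rockafellar's elementary vectors, and the first lemma is his conformal decomposition [16].

**Lemma 1.** *There is a constant $\gamma$, depending only on the $b_k$, such that every $w\in\mathbb R^n$ is a sum of at most $n$ edge directions $w_j$ with $\sum_j\|w_j\|\le\gamma\|w\|$ and with $\langle b_k,w_j\rangle$ between $0$ and $\langle b_k,w\rangle$ for all $j,k$.*

*Proof.* Consider the cone of all $z$ such that each $\langle b_k,z\rangle$ is zero or has the sign of $\langle b_k,w\rangle$. It is polyhedral and pointed, and its extreme rays are edge directions. Carathéodory's theorem gives the decomposition. The norm $\sum_k|\langle b_k,z\rangle|$ is additive on the cone and equivalent to $\|z\|$, which gives $\gamma$. □

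Let $\Psi(x)=\sum_k\Phi_k(\langle b_k,x\rangle)$. For a direction $u$ we write

$$x\preceq_u z\qquad\text{if}\qquad\langle b_k,u\rangle\langle b_k,z-x\rangle\ge0\quad\forall k.$$

**Lemma 2.** *Let $x\preceq_u z$ and $s>0$, and let $x$, $x+su$, $z$, $z+su$ lie in $\operatorname{dom}\Psi$. Then*
$$\Psi(x+su)-\Psi(x)\le\Psi(z+su)-\Psi(z).$$

*Proof.* Terms with $\langle b_k,u\rangle=0$ cancel on both sides. For the others, use that the increments of a convex function of one variable are monotone. □

## 3 Proof of the Uniform Rate

The proof has three ingredients:

1. a sweep with short steps can only occur near the minimizer;
2. a limit of trajectories cannot be recurrent unless it is constant;
3. a limit of trajectories cannot emerge from the minimizer.

### 3.1 Estimates for the Minimization Operator

Continuity of $\alpha(\cdot,v)$ is a key step in [4]. For functionals of the form (1) there is a uniform version. Let $\Lambda$ be the maximum of $\kappa$ and of all quotients $\|b_k\|/|\langle b_k,v\rangle|$ with $v\in\mathcal E$ and $\langle b_k,v\rangle\ne0$.

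**Lemma 3.** *For admissible $J$ and $v\in\mathcal E$, the function $|\alpha(\cdot,v)|$ is $\Lambda$-Lipschitz on $\operatorname{dom}J$.*

*Proof.* Let $x,z\in\operatorname{dom}J$, $h=\Lambda\|x-z\|$, and $T=|\alpha(z,v)|$. By symmetry it suffices to show $|\alpha(x,v)|\ge T-h$ when $T>h$. Choose $u=\pm v$ such that $J(z+tu)$ is strictly decreasing for $t\in[0,T]$.

Let $t\in[0,T-h]$. The choice of $\Lambda$ gives $x+tu\preceq_u z+(t+h)u$. Hence each $\langle b_k,x+tu\rangle$ lies between $\langle b_k,x\rangle$ and $\langle b_k,z+(t+h)u\rangle$, and so $x+tu\in\operatorname{dom}J$. By (H2),

$$\langle\nabla J_0(x+tu),u\rangle\le\langle\nabla J_0(z+tu),u\rangle+\mu h\le\langle\nabla J_0(z+(t+h)u),u\rangle.$$

Together with Lemma 2, this bounds every increment of $J(x+tu)$ on $[0,T-h]$ by the corresponding increment of $J(z+(t+h)u)$. The latter is negative, and the claim follows. □

The next lemma is a proximity estimate in the spirit of Hochbaum and Shanthikumar [8].

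**Lemma 4.** *Assume (H4). Let $J$ be admissible, $x\in\operatorname{dom}J$, and $a=\max_{v\in\mathcal E}|\alpha(x,v)|$. Then $\|x-x^*\|\le\kappa(\gamma+n)a$.*

*Proof.* Decompose $w=x^*-x=\sum_jw_j$ by Lemma 1. Suppose that $\|w_j\|>a$, put $u=w_j/\|w_j\|\in\mathcal E^\pm$, and let $0<s\le\|w_j\|-a$.

At the points $x+au$, $x+(a+s)u$, and $x^*-su$, each $\langle b_k,\cdot\rangle$ lies between its values at $x$ and $x^*$. These points are therefore in $\operatorname{dom}J$. Moreover, $x+au\preceq_ux^*-su$. By (H3) and the definition of $a$,

$$J(x^*)-J(x^*-su)<0\le J(x+(a+s)u)-J(x+au).$$

Lemma 2 now yields

$$J_0(x^*)-J_0(x^*-su)<J_0(x+(a+s)u)-J_0(x+au). \tag{3}$$

If $\mu=0$, then (3) is impossible. In that case all $\|w_j\|\le a$, and $\|w\|\le na$.

If $\mu>0$, divide (3) by $s$ and let $s\to0$. This gives $\langle\nabla J_0(x^*)-\nabla J_0(x+au),u\rangle\le0$, and hence

$$\langle\nabla J_0(x^*)-\nabla J_0(x),w_j\rangle\le\kappa\mu a\|w_j\|.$$

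For indices with $\|w_j\|\le a$, the left-hand side is at most $\kappa\mu a\|w\|$. Summation gives $\mu\|w\|^2\le\kappa\mu a(\gamma+n)\|w\|$. □

From now on we number the individual line searches consecutively, so that $x^\nu=x_{\nu m}$.

**Corollary 1.** *Assume (H4), let $J$ be admissible, and put $\Gamma=\kappa(\gamma+n)\max\{\Lambda,1/\epsilon\}$. Then the steps of PGS($\epsilon$) satisfy*

$$\|x_{i+1}-x^*\|\le(1+\Lambda)\|x_i-x^*\|, \tag{4}$$

$$\|x_i-x^*\|\le\Gamma\sum_{j=i}^{i+2m-1}\|x_{j+1}-x_j\|. \tag{5}$$

*Proof.* Lemma 3 and $\alpha(x^*,v)=0$ give (4). Each $v\in\mathcal E$ is used in some step $j\in[i,i+2m)$, and then

$$|\alpha(x_i,v)|\le\epsilon^{-1}\|x_{j+1}-x_j\|+\Lambda\|x_j-x_i\|.$$

Now (5) follows from Lemma 4. □

### 3.2 Limits of Descent Sequences

**Definition 1.** *A sequence $(x_i)$ in $\operatorname{dom}J$ is a descent sequence for $J$ if every nonzero step $x_{i+1}-x_i$ is parallel to an element of $\mathcal E$ and $J$ decreases strictly along the whole segment from $x_i$ to $x_{i+1}$.*

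PGS($\epsilon$) produces descent sequences. Consider all descent sequences $(x_i)_{i\in\mathbb Z}$ in the closed unit ball that belong to some admissible functional with minimizer $0$. Let $\mathcal D$ be the closure of this set under termwise convergence. Then $\mathcal D$ is compact, metrizable, and invariant under index shifts. For $x\in\mathcal D$ we write $y_{i,k}=\langle b_k,x_i\rangle$.

The functionals behind an element of $\mathcal D$ need not converge under any normalization that keeps all their terms visible. Nevertheless, each finite part of the limit has an energy of its own.

To state this, let $\Phi_k$ be convex and piecewise affine. Let $s_{i,k}$ be its slope on the last piece traversed from $y_{i,k}$ to $y_{i+1,k}$, and put

$$D_{i,k}=\Phi_k(y_{i,k})-\Phi_k(y_{i+1,k})+s_{i,k}(y_{i+1,k}-y_{i,k}).$$

By convexity, $D_{i,k}$ is the integral of $|\Phi_k'-s_{i,k}|$ over the traversed interval. If $y_{i,k}=y_{i+1,k}$ we set $s_{i,k}=D_{i,k}=0$.

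**Lemma 5.** *Let $x\in\mathcal D$ and $r<q$. There is a functional $J$ of the form (1), satisfying (H1) and (H2) and finite at $x_r,\dots,x_q$, with the following properties.*

1. *The $\Phi_k$ are piecewise affine. All of $J_0,\Phi_1,\dots,\Phi_K$ are nonnegative and vanish at $0$.*
2. *If $r\le i<q$ and $x_{i+1}\ne x_i$, then*
$$J(x_i)-J(x_{i+1})>\frac\mu4\|x_{i+1}-x_i\|^2+\sum_kD_{i,k}. \tag{6}$$

*Proof.* The numbers $0,y_{r,k},\dots,y_{q,k}$ divide their convex hull $I_k$ into finitely many cells. Take a descent sequence $\hat x$ for an admissible functional $\hat J=J_0+\sum_k\hat\Phi_k(\langle b_k,\cdot\rangle)$ with minimizer $0$, such that $\|\hat x_i-x_i\|\le\delta$ for $r\le i\le q$. We choose $\delta>0$ so small that, within this range:

- every nonzero step of $x$ is a positive multiple of the corresponding step of $\hat x$, which is possible because $\mathcal E$ is finite;
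- every nonzero step of $x$ has length at least $8\kappa\delta$;
- every cell of $I_k$ is longer than $4\delta\|b_k\|$.

The midpoint of each cell then lies in the interior of $\operatorname{dom}\hat\Phi_k$. Define $\Phi_k$ to be continuous on $I_k$ with $\Phi_k(0)=\hat\Phi_k(0)$, and affine on each cell, with slope equal to the right derivative of $\hat\Phi_k$ at the midpoint. Set $\Phi_k=\infty$ outside $I_k$. Then $\Phi_k$ is convex. Let $J$ be given by (1).

Consider a step $w=x_{i+1}-x_i\ne0$. Pick $z$ in the open segment $(\hat x_i,\hat x_{i+1})$ with $\|z-x_{i+1}\|\le2\delta$, such that all terms of $\hat J$ are differentiable along the segment at $z$. Only countably many points violate the last condition.

If $\langle b_k,w\rangle\ne0$, then $\langle b_k,z\rangle$ lies beyond the midpoint of the last cell traversed. Hence

$$s_{i,k}\langle b_k,w\rangle\le\hat\Phi_k'(\langle b_k,z\rangle)\langle b_k,w\rangle.$$

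The derivative of $\hat J$ at $z$ in direction $w$ is negative, since $\hat J$ is convex and strictly decreasing along the segment. Therefore

$$g:=\langle\nabla J_0(x_{i+1}),w\rangle+\sum_ks_{i,k}\langle b_k,w\rangle<2\kappa\mu\delta\|w\|\le\frac\mu4\|w\|^2.$$

On the other hand, (H2) and the definition of $D_{i,k}$ give

$$J(x_i)-J(x_{i+1})\ge-g+\frac\mu2\|w\|^2+\sum_kD_{i,k}.$$

This proves (6).

It remains to normalize the terms. By convexity, $\Phi_k\ge\hat\Phi_k$ near $0$. Thus $J\ge\hat J$ near $0$, with equality at $0$, and so $0$ minimizes $J$. The subdifferential rules for polyhedral functions [15, Thms. 23.8 and 23.9] provide $\sigma_k\in\partial\Phi_k(0)$ with $\nabla J_0(0)+\sum_k\sigma_kb_k=0$. Subtract from each term its corresponding tangent at $0$. This changes $J$ only by a constant, leaves $\mu$ and the $D_{i,k}$ unchanged, and gives the first property. □

### 3.3 Limit Sequences Neither Recur nor Escape

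The functional in Lemma 5 depends on the window $[r,q]$, and we have no bound on its slopes. The strict decrease in (6) therefore does not by itself prevent a sequence from returning arbitrarily close to an earlier point. We exclude this by finding a point near which all these functionals are almost affine along the returns.

**Lemma 6.** *Let $x\in\mathcal D$. Suppose that there are integers $0<t_1<t_2<\cdots$ with $x_{i+t_j}\to x_i$ for every $i\in\mathbb Z$. Then $x$ is constant.*

*Proof.* Assume that $x$ is not constant. Let $U_k$ be the union, over all $i$, of the open intervals between $y_{i,k}$ and $y_{i+1,k}$. By recurrence, each point of $U_k$ lies in such intervals with arbitrarily large $i$. There are also nonzero steps with arbitrarily large index.

*Step 1: choice of a base point.* Choose a time $i$ at which the number of indices $k$ with $y_{i,k}\in U_k$ is maximal, and shift it to $0$. Put

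$$S=\{k\mid y_{0,k}\in U_k\},\qquad u_j=x_{t_j}-x_0\to0.$$

We claim that for all large $j$,

$$\langle b_k,u_j\rangle=0\qquad\forall k\notin S. \tag{7}$$

Suppose instead that $y_{t_j,k}>y_{0,k}$ for some $k\notin S$ and infinitely many $j$. Some step then satisfies $y_{i,k}\le y_{0,k}<y_{i+1,k}$, so $U_k$ contains $(y_{0,k},y_{i+1,k})$. Hence $y_{t_j,k}\in U_k$ for infinitely many $j$. For large $j$ we also have $y_{t_j,l}\in U_l$ for all $l\in S$, since these sets are open. This contradicts maximality. The case $y_{t_j,k}<y_{0,k}$ is symmetric.

*Step 2: an affine approximation.* Choose $N$ and $\sigma>0$ such that the steps $0,\dots,N-1$ include

- a nonzero step, whose length we call $\ell$;
- for each $k\in S$, a step $i(k)$ whose $k$-th coordinate traverses $[y_{0,k}-2\sigma,y_{0,k}+2\sigma]$.

Let $q\ge N$, and let $J$ be given by Lemma 5 for the window $[0,q]$. Put $\omega=J(x_0)-J(x_N)>0$. By (6),

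$$\mu\le4\omega/\ell^2,\qquad D_{i(k),k}\le\omega\quad\forall k\in S.$$

The function $|\Phi_k'-s_{i(k),k}|$ is nonincreasing along step $i(k)$, and its integral is at most $\omega$. It is therefore at most $\omega/\sigma$ on $[y_{0,k}-\sigma,y_{0,k}+\sigma]$. Put

$$c=\nabla J_0(x_0)+\sum_{k\in S}s_{i(k),k}\,b_k.$$

If $t_j\le q$, if (7) holds, and if all $|\langle b_k,u_j\rangle|\le\sigma$, we obtain

$$|J(x_{t_j})-J(x_0)-\langle c,u_j\rangle|\le\omega\Big(\frac{2\kappa}{\ell^2}\|u_j\|^2+\frac1\sigma\sum_k\|b_k\|\,\|u_j\|\Big).$$

The bracket tends to $0$ and depends on neither $q$ nor $J$. Hence there is a $j_0$, independent of $q$, such that $t_{j_0}\ge N$ and the left-hand side is at most $\omega/2$ whenever $j\ge j_0$ and $t_j\le q$. For these $j$, the numbers $d_j=J(x_0)-J(x_{t_j})$ are nondecreasing and at least $\omega$. Consequently,

$$\tfrac12d_j\le|\langle c,u_j\rangle|\le\tfrac32d_j. \tag{8}$$

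*Step 3: choice of the window.* Choose $j_1$ such that $u_{j_0},\dots,u_{j_1}$ span the same space as all $u_j$ with $j\ge j_0$. Since $u_j\to0$, there is an $l>j_1$ with

$$u_l=\sum_{j=j_0}^{j_1}\theta_ju_j,\qquad\sum_j|\theta_j|\le\tfrac14.$$

Now take $q=t_l$. Then (8) gives $\frac12d_l\le|\langle c,u_l\rangle|\le\frac38d_l$, which contradicts $d_l>0$. □

Birkhoff's recurrence theorem [3, Ch. 1] states that for a continuous map $T$ of a nonempty compact metric space into itself, there are a point $x$ and integers $t_j\to\infty$ with $T^{t_j}x\to x$. Applied to the shift, it gives the following consequence of Lemma 6.

**Corollary 2.** *Every nonempty closed shift-invariant subset of $\mathcal D$ contains a constant sequence.*

The next lemma will bound the transient growth of the error.

**Lemma 7.** *If $x\in\mathcal D$ and $\liminf_{i\to-\infty}\|x_i\|=0$, then $x_0=0$.*

*Proof.* Assume $x_0\ne0$. Choose $r'<0$ such that $x_{r'}\ne x_0$ and such that, for every $k$, each sign taken by $y_{i,k}$ for some $i\le0$ is already taken for some $i\in[r',0]$. Let $\theta=1/(2K+2)$. By hypothesis there is an $r<r'$ with $x_r$ so small that

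$$\kappa\|x_r\|^2\le\theta\|x_0\|^2,\qquad y_{r,k}=\theta_k\,y_{i(k),k}\quad\forall k,$$

for suitable $\theta_k\in[0,\theta]$ and $i(k)\in[r',0]$.

Take $J$ from Lemma 5 for the window $[r,0]$, and put $H=J(x_{r'})$. Then $H>J(x_0)\ge0$. At each of the points $x_{r'},\dots,x_0$, every term of $J$ lies in $[0,H]$. Convexity and $\Phi_k(0)=0$ give $\Phi_k(y_{r,k})\le\theta H$. Since $J_0(0)=0$ and $\nabla J_0(0)=0$, we also have

$$J_0(x_r)\le\frac{\kappa\mu}2\|x_r\|^2\le\theta\,\frac\mu2\|x_0\|^2\le\theta J_0(x_0)\le\theta H.$$

Thus $J(x_r)\le H/2<J(x_{r'})$, which contradicts (6). □

### 3.4 Linear Convergence

*Proof of (2).* Call $(x_i)_{i\ge0}$ a *trajectory* if it is a descent sequence for an admissible functional with minimizer $x^*=0$ and satisfies (4) and (5). Admissibility is preserved under translations and dilations of the argument. Hence tails and positive multiples of trajectories are trajectories. By Corollary 1, so is every run of PGS($\epsilon$) after a translation. A finite part of a trajectory that lies in the unit ball becomes an element of $\mathcal D$ when extended by constants on both sides.

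Let $\mathcal D_0$ be the set of elements of $\mathcal D$ that satisfy (5), with $x^*=0$, for all $i\in\mathbb Z$. The only constant sequence in $\mathcal D_0$ is zero. By Corollary 2,

$$\text{every nonempty closed shift-invariant subset of }\mathcal D_0\text{ contains the zero sequence.} \tag{9}$$

*Stability.* We claim that there is a $C_0\ge1$ with $\|x_i\|\le C_0\|x_0\|$ for all trajectories and all $i$. Otherwise, after scaling, there are trajectories $x^{(l)}$ and indices $i_l$ such that

$$\|x^{(l)}_{i_l}\|=\max_{i\le i_l}\|x_i^{(l)}\|=1,\qquad x_0^{(l)}\to0.$$

By (4), $i_l\to\infty$. Truncate each trajectory at $i_l$, shift $i_l$ to $0$, and pass to a convergent subsequence. The limit $x\in\mathcal D$ has $\|x_0\|=1$ and satisfies (5) for all $i\le-2m$.

The accumulation points of the shifts $(x_{i-t})_{i\in\mathbb Z}$ for $t\to\infty$ form a nonempty closed shift-invariant subset of $\mathcal D_0$. By (9), $\liminf_{i\to-\infty}\|x_i\|=0$. This contradicts Lemma 7.

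*Contraction.* We claim that there is an $N$ such that every trajectory has an index $i\le2N$ with $\|x_i\|\le\|x_0\|/(2C_0)$. Otherwise, take a counterexample for each $N$ and scale it to $\|x_0\|=1/C_0$. By stability it lies in the unit ball. Truncate it at $2N$ and shift $N$ to $0$.

A limit of these sequences lies in

$$\{x\in\mathcal D_0\mid\|x_i\|\ge1/(2C_0^2)\ \ \forall i\in\mathbb Z\}.$$

This set is closed and shift-invariant and does not contain zero, which contradicts (9).

The two claims together give $\|x_{2N}\|\le\frac12\|x_0\|$ for every trajectory. Applying this to tails, we find

$$\|x_i\|\le C_0\,2^{-\lfloor i/(2N)\rfloor}\|x_0\|.$$

This is (2) with $C=2C_0$ and $\rho=2^{-m/(2N)}$. The class of trajectories is determined by the $b_k$, $\mathcal E$, $\kappa$, and $\epsilon$, and hence so are the constants. □

**Remark 1.** *The convergence theorem in [4] allows an arbitrary energy-decreasing step after each sweep. Theorem 1 does not cover such steps, because Lemma 5 needs all directions to come from a fixed finite set.*

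## 4 Sharpness of the Result

### 4.1 Every Edge Direction Is Needed

*Proof of the last assertion of Theorem 1.* Let $v$ be a unit edge direction that is not parallel to any element of $\mathcal E$. Let $b_k$, $k\in S$, be $n-1$ independent vectors orthogonal to $v$. For $M>0$ the functional

$$J_M(x)=\frac12\|x\|^2+\frac M2\sum_{k\in S}\langle b_k,x\rangle^2$$

is admissible with minimizer $0$. For each $u\in\mathcal E$,

$$\alpha(v,u)=-\frac{\langle v,u\rangle}{1+M\sum_{k\in S}\langle b_k,u\rangle^2}\to0\qquad(M\to\infty).$$

Start at $x_0=v$. Lemma 3 does not use (H4), and it gives

$$\|x_{i+1}-v\|\le(1+\Lambda)\|x_i-v\|+\max_{u\in\mathcal E}|\alpha(v,u)|.$$

Hence $x^\nu\to v$ as $M\to\infty$ for every fixed $\nu$. Then (2) would force $C\rho^\nu\ge1$ for all $\nu$, which is impossible. □

### 4.2 The Energy Does Not Contract Uniformly

Let $G_p=\{y\in\mathbb R^p\mid y_k\ge0,\ \sum_ky_k=1\}$ be the Gibbs simplex, and let $\chi_{G_p}$ be $0$ on $G_p$ and $\infty$ elsewhere. Let $A\in\mathbb R^{3\times3}$ have diagonal entries $3$ and off-diagonal entries $-1$. On $\mathbb R^3\times\operatorname{aff}G_4$ define

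$$J_M(z,y)=\tfrac12\langle Az,z\rangle+\tfrac12\|y\|^2+\tfrac12z_3(y_2-y_3)+M(y_1+y_2+y_3)+\chi_{G_4}(y).$$

The quadratic part is positive definite and independent of $M$. For $M>1$ the minimizer is $x^*=(0,e_4)$.

We search exactly along $z_1,z_2,z_3$, and then along the simplex edges in the order $14,12,24,23,34,13$. These are precisely the edge directions for the coordinate functionals, so (2) holds uniformly in $M$.

**Proposition 1.** *For this method and every $N\ge1$,*
$$\sup_{M>1}\ \sup_{x^0\in\operatorname{dom}J_M\setminus\{x^*\}}\ \frac{J_M(x^N)-J_M(x^*)}{J_M(x^0)-J_M(x^*)}=1.$$

*Proof.* A linear Gauß–Seidel sweep for $A$ ignores the old value of $z_1$ and acts on $(z_2,z_3)$ by the matrix

$$\frac1{27}\begin{pmatrix}3&12\\4&7\end{pmatrix}.$$

The determinant is negative. The sweep therefore has an eigenvalue $\lambda<0$, with an eigenvector $z^0$ that can be scaled to $z_3^0=-1$. Start from $z^0$ and $y^0=\delta e_2+(1-\delta)e_4$.

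As long as $y_1+y_2+y_3=\delta$, the edge steps of sweep $\nu\le N$ see $z_3=-\lambda^\nu+O(\delta)$. Fix $\delta>0$ so small that this value exceeds $2\delta$ for odd $\nu$ and is below $-2\delta$ for even $\nu$. The partial derivatives of the smooth part with respect to $y_1,\dots,y_4$ are

$$M+y_1,\qquad M+y_2+\tfrac12z_3,\qquad M+y_3-\tfrac12z_3,\qquad y_4.$$

For large $M$ no mass leaves phase 4. In an odd sweep, edge $12$ moves the whole mass $\delta$ from phase 2 to phase 1, and edge $13$ moves it on to phase 3. In an even sweep, edge $23$ returns it to phase 2. All other edge steps are zero. In particular, phase $k$ is empty whenever edge $k4$ is searched.

By induction, $y_1+y_2+y_3=\delta$ throughout the first $N$ sweeps, and these iterates are the same for all large $M$. Both energy gaps equal $M\delta+O(1)$ as $M\to\infty$, so their quotient tends to $1$. □

## 5 Applications

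We first treat a case in which the compactness argument can be replaced by counting. We then return to two of the discretizations in [4].

### 5.1 Separable Energies on the Gibbs Simplex

Constraints $y_k\ge0$ can be included in the $\Phi_k$, so it suffices to work on the affine hull of $G_p$.

**Theorem 2.** *Let $\Phi_1,\dots,\Phi_p$ satisfy (H1), and let the restriction $J$ of $\sum_k\Phi_k(y_k)$ to $\{\sum_ky_k=1\}$ satisfy (H3), with minimizer $y^*$. Apply PGS($\epsilon$) along the $p(p-1)/2$ directions $e_k-e_l$, starting in $\operatorname{dom}J$. Then $\|y-y^*\|_1$ never increases, and it is at least halved by any*
$$\lceil128p^3+4p/\epsilon\rceil$$
*consecutive sweeps.*

*Proof.* Translate $y^*$ to $0$. Put $P(y)=\sum_ky_k^+=\frac12\|y\|_1$, and let $R>0$ be the initial value of $P$.

*Monotonicity.* Let $y\in\operatorname{dom}J$ with $y_k>0>y_l$, and put $u=e_l-e_k$. For $0\le t<t+s\le\min\{y_k,-y_l\}$, Lemma 2 gives

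$$J(y+(t+s)u)-J(y+tu)\le J(0)-J(-su)<0. \tag{10}$$

Moving mass from a positive to a negative coordinate thus strictly decreases $J$. Hence, during a step of the method, the donor coordinate is never negative while the recipient is positive. It follows that $P$ never increases, and that $|y_k|\le R$ throughout.

*A bounded potential.* Consider all pairs $(k,\tau)$ with $0<\tau<R$ and $\tau$ in the interior of $\operatorname{dom}\Phi_k$. Order them lexicographically by $(\Phi_k'(\tau+),k,\tau)$. Let $r_k(\tau)$ be the total length of the set of pairs preceding $(k,\tau)$, and put $r_k=0$ on $(-\infty,0]$. Then $0\le r_k\le pR$, and $r_k(\tau)-\tau$ is nondecreasing for $\tau>0$. Define

$$V(y)=\sum_k\int_0^{y_k^+}r_k(\tau)\,d\tau\in[0,pR^2].$$

We claim that a step which lowers the positive part of its donor by $t\ge0$ lowers $V$ by at least $t^2/2$. Let $k$ be the donor, $l$ the recipient, and $s$ the amount moved so far. For $s>t$ neither coordinate is positive, and $V$ stays constant. For $0<s<t$, the potential decreases at the rate

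$$g(s)=r_k(y_k-s)-r_l(y_l+s).$$

Strict descent gives $\Phi_l'(y_l+s)<\Phi_k'(y_k-s)$ almost everywhere, and hence $g\ge0$ almost everywhere. Since $g(s)+s$ is nonincreasing, we get $g(s)\ge t-s$. Integration proves the claim.

The same construction for $J(-y)$ gives a potential $W\in[0,pR^2]$ for the negative parts.

*Counting sweeps.* Consider a sweep at whose end $P>R/2$. At its start define

$$S_\pm=\{k\mid\pm y_k\ge R/(4p)\}.$$

Then $\sum_{k\in S_\pm}|y_k|\ge R/4$ for both signs.

Suppose first that some $k\in S_+$ and some $l\in S_-$ keep their signs and at least half of their initial moduli throughout the sweep. By (10), the step along $e_k-e_l$ lowers $P$ by at least $\epsilon R/(8p)$. There are fewer than $4p/\epsilon$ such sweeps.

Otherwise, every coordinate in $S_+$ loses half of its positive part at some time, or every coordinate in $S_-$ loses half of its negative part. These losses add up to at least $R/8$ and occur in at most $p^2/2$ steps. By the claim and the Cauchy–Schwarz inequality, $V+W$ drops by at least $R^2/(64p^2)$. There are at most $128p^3$ such sweeps.

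Thus fewer than $128p^3+4p/\epsilon$ sweeps end with $P>R/2$. □

### 5.2 Vector-Valued Allen–Cahn Equations

A time step of the discretization in [9] and [4, Section 5.2], on a grid with $N$ nodes, minimizes

$$J(x)=\frac12\langle Ax,x\rangle-\langle f,x\rangle+\theta\sum_{i=1}^N\omega_i\sum_{k=1}^px_{i,k}\ln x_{i,k}\qquad\text{over }(G_p)^N. \tag{11}$$

Here $A$ is symmetric positive definite, $\omega_i>0$, and $\theta\ge0$ is the temperature. On the affine hull of $(G_p)^N$ this functional has the form (1), with the coordinate functionals in the role of the $b_k$. The directions of minimal support are the edges of the individual simplices.

**Corollary 3.** *PGS($\epsilon$) along the simplex edges satisfies (2) for the functional (11). The constants depend only on $p$, $N$, $\epsilon$, and a bound on the condition number of $A$. They are independent of $\theta\ge0$, the weights $\omega_i$, and $f$.*

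In this discretization the diagonal blocks of $A$ are multiples of the identity, so the problem at a single node is separable. By Theorem 2, $O(p^3\log(2/\eta))$ exact local sweeps solve it to relative $\ell^1$-accuracy $\eta\in(0,1)$. This bound is independent of the mesh, the time step, and the temperature.

### 5.3 Discontinuous Galerkin Methods

The discontinuous Galerkin functional of [4, Section 5.3] is

$$J(x)=\frac12\langle Ax,x\rangle-\langle f,x\rangle+\sum_j\sum_k\hat w_{j,k}\,\Phi(\langle B_k,x_{(j)}\rangle). \tag{12}$$

Here $A$ is symmetric positive definite, $x_{(j)}$ holds the coefficients on element $j$, and $B_k$ holds the values of the shape functions at quadrature point $k$. We assume positive weights $\hat w_{j,k}$. If the $B_k$ do not span the local space, we complete them by vectors carrying the zero function. By the block structure, the edge directions of (12) are those of the individual elements.

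**Corollary 4.** *Let $\mathcal E$ contain these local edge directions for every element. Then PGS($\epsilon$) satisfies (2) for the functional (12), with the same constants for all $f$, all positive weights, and all proper, lower semi-continuous, convex $\Phi$ for which $\operatorname{dom}J\ne\emptyset$.*

In particular, the bound does not depend on the number, position, or size of the kinks of $\Phi$, and there may be infinitely many of them.
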